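# Two Sensors Suffice: Generic Identifiability of Noisy Polynomial ICA with Any Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Source separation asks whether the distribution of an observed vector determines the transformation and the independent hidden sources that generate it. We study the model $X=g(S)+E$, where $g:\mathbb R^m\to\mathbb R^n$ is a polynomial map of degree $d$, the sources have unknown distributions with finite moments, and $E$ is gaussian noise with unknown covariance. The map need not be injective, and $m$ may be arbitrarily larger than $n$. For $n,m,d\ge2$ we prove that finitely many moments of $X$ determine $m$, $d$, $g$ and the noise covariance, and that the distribution of $X$ determines every moment of every source. Two assumptions are needed. The map must satisfy explicit rank conditions, which hold for almost every $g$. Finitely many source moments must avoid a proper algebraic set, which does not depend on $g$. Once the sources are standardized and ordered by skewness, uniqueness holds among all polynomial models of no greater size, and among models of any size that meet the assumptions. Outside a further algebraic set, and given an upper bound on $md$, a minimum distance method selects $m$ and $d$ consistently and estimates $g$ at the parametric rate. The number of moments required comes from a compactness argument and is not bounded explicitly.

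Keywords: Method of Moments; Nonlinear ICA; Overcomplete Mixtures; Source Identification

## 1 Introduction

Independent component analysis (ICA) explains a multivariate observation by hidden variables that are mutually independent. Such an explanation can be interpreted only if the data single it out. Uniqueness is well understood for linear mixtures. Much less is known when the sources interact nonlinearly, particularly when they outnumber the sensors.

Eloyan and Ghosh (2011) state the general problem as that of finding a unique transformation $g$ and unique source densities with $X\stackrel d=g(S)$. They then take $g$ to be a square matrix, label the sources by their first three moments, and model the densities by gaussian mixtures. They close by asking for a method that estimates the number of sources together with the mixing and the densities. We take up both questions in the model

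$$X\stackrel d=g(S)+E. \tag{1}$$

Here $g:\mathbb R^m\to\mathbb R^n$ is a polynomial map, $S=(s_1,\dots,s_m)^\top$ has independent components, and $E\sim N(0,\Sigma)$ is independent of $S$. The covariance $\Sigma$ is unknown and may be zero.

For linear $g$, nongaussian sources identify the directions of the columns of the mixing matrix (Kagan et al., 1973; Comon, 1994). This remains true when $m>n$ (Eriksson and Koivunen, 2004), and moment estimators are available for noisy data (Bonhomme and Robin, 2009). For unrestricted $g$ there is no uniqueness (Hyvärinen and Pajunen, 1999).

One remedy is to observe an auxiliary variable (Hyvärinen et al., 2019). Another is to restrict the model. Identifiability has been studied for post-nonlinear maps (Taleb and Jutten, 1999), conformal maps (Buchholz et al., 2022), and analytic diffeomorphisms of sources whose densities have kinks (Manring and Huang, 2026). In these works the mixing is invertible. Kivva et al. (2022) treat piecewise affine maps of finite gaussian mixtures under a weak form of injectivity, and regard identifiability for $m>n$ as unlikely without stronger assumptions. Wu (2026) obtains results without injectivity in the same piecewise affine setting.

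Polynomial mixing has been studied in signal processing, mainly in the linear-quadratic case (Hosseini and Deville, 2003). Ahuja et al. (2023) identify polynomial maps up to an affine change of the latent variables when the coefficient matrix has full column rank, which requires at least as many sensors as monomials. Chen et al. (2023) learn quadratic and certain low rank maps from moments when the source distribution is known and rotation invariant. We know of no earlier result for polynomial maps with general interactions, unknown smooth source densities and a fixed number of sensors.

This paper shows that model (1) is generically identifiable from two sensors, for any number $m\ge2$ of sources and any degree $d\ge2$. Nonlinearity in fact helps: it separates the noise from the gaussian parts of the sources, which is impossible under linear mixing. Identifiability outside an algebraic set is a familiar notion (Allman et al., 2009; Améndola et al., 2018), but counting dimensions gives at best finitely many solutions. To obtain a single solution we use a very high moment of one source as a probe. It isolates the behavior of $g$ as that source tends to infinity, and there the first correction term is a linear mixture of the other sources.

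Section 2 states the main theorem. Section 3 applies it to gaussian mixture sources and gives its algebraic form. Section 4 treats estimation, and the main proofs are in the appendices.

## 2 Parameter Identifiability of Polynomial ICA

We first recall the linear result, for comparison only.

**Theorem 2.1** (Kagan et al., 1973; Eriksson and Koivunen, 2004). *Suppose $AS\stackrel d=\widetilde A\widetilde S$, where both source vectors have independent, nonconstant, nongaussian components and each matrix has pairwise linearly independent columns. Then $A$ and $\widetilde A$ have the same columns up to order and scale.*

From now on all sources have finite moments of every order, and $\mu_{jN}=\mathbb E s_j^N$. To fix location, scale, sign and order we use the conditions of Eloyan and Ghosh (2011):

$$\mu_{j1}=0,\quad \mu_{j2}=1\quad(j=1,\dots,m),\qquad 0<\mu_{13}<\dots<\mu_{m3}. \tag{2}$$

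Write $g=g_d+\dots+g_0$ as a sum of homogeneous parts, and put $G=g_d$. With $\mathbf e_j$ the $j$th unit vector, let

$$c_j=G(\mathbf e_j),\qquad c_{ji}=\partial_iG(\mathbf e_j).$$

Thus $c_j\in\mathbb R^n$ is the coefficient of $s_j^d$, and $c_{jj}=dc_j$. For $i\ne j$, $c_{ji}$ is the coefficient of $s_j^{d-1}s_i$. We call $g$ *nondegenerate* if the following hold.

- **(N1)** The vectors $c_1,\dots,c_m$ are pairwise linearly independent.
- **(N2)** For each $j$, the vectors $c_{j1},\dots,c_{jm}$ are pairwise linearly independent.
- **(N3)** For each $2\le e\le m-2$, the $m$ polynomials $\{t^\top\partial_iG(s)\}^e$ in $(s,t)$ are linearly independent.
- **(N4)** If $m=2$, the maps $\partial_1G$, $\partial_2G$ and $g_{d-1}$ are linearly independent.

For $d=1$, (N1) and (N2) both reduce to the column condition of Theorem 2.1. For $n,m,d\ge2$, each condition is a rank condition that some map satisfies; for (N3), take $G=\sum_jc_js_j^d$. Hence the degenerate maps form a proper algebraic set.

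A model (1) has *size* $(m,d)$ if it has $m$ sources and $\deg g\le d$. We write $(\widetilde m,\widetilde d)\preceq(m,d)$ if $\widetilde m\widetilde d<md$, or if $\widetilde m\widetilde d=md$ and $\widetilde m\le m$. This is a total order on pairs of positive integers. The relation holds in particular when $\widetilde m\le m$ and $\widetilde d\le d$.

**Theorem 2.2.** *Let $n,m,d\ge2$ and $q\ge1$. There are an integer $R$ and an algebraic set $Z$ of codimension at least $q$ in the space of moments $(\mu_{jN}:j\le m,\ 3\le N\le dR)$, both depending only on $n,m,d,q$, with the following property.*

*Let $X=g(S)+E$ have size $(m,d)$, with $g$ nondegenerate and the source moments outside $Z$. Let $\widetilde X=\widetilde g(\widetilde S)+\widetilde E$ be any model of size $(\widetilde m,\widetilde d)\preceq(m,d)$. Suppose that $S$ and $\widetilde S$ satisfy (2).*

*(a) If $X$ and $\widetilde X$ have the same moments up to order $R$, then*
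$$\widetilde m=m,\qquad\widetilde d=d,\qquad\widetilde g=g,\qquad\widetilde\Sigma=\Sigma.$$

*(b) If $X\stackrel d=\widetilde X$, then $s_j$ and $\widetilde s_j$ also have the same moments of every order. Hence $S\stackrel d=\widetilde S$ whenever the distribution of each $s_j$ is determined by its moments.*

*Without the inequalities in (2), the conclusions hold up to a permutation and sign changes of the sources.*

Appendix B contains the proof. The competing map may be degenerate, and the competing sources may be gaussian or discrete. A single set $Z$ serves for all nondegenerate $g$ and all $\Sigma$.

We call the sources *generic* if they avoid $Z$ for at least one $q$. Since $q$ is arbitrary, the exceptions have infinite codimension. We write $R_0=R_0(n,m,d)$ for the order belonging to $q=1$.

**Corollary 2.3.** *Fix $n\ge2$. Consider all models (1), of all sizes with $m,d\ge2$, that have a nondegenerate map and generic, moment-determinate sources satisfying (2). Within this class the distribution of $X$ determines $m$, $d$, $g$, $\Sigma$ and the distribution of $S$.*

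This follows by applying Theorem 2.2 to the larger of two given models. The following examples explain why restrictions are needed.

1. If $n=1$, then $X$ is an affine function of a single source, namely its own standardization.
2. If the sources are gaussian, then $g(S)\stackrel d=g(OS)$ for every orthogonal matrix $O$.
3. Let $m=d=2$ and let $g$ be homogeneous, so that (N4) fails. Multiply the odd part of one source density by $\gamma$ and that of the other by $1/\gamma$. Whenever the results are densities, the distribution of $X$ is unchanged, because the even part of the joint density is unchanged.
4. Let $d=1$ and let the sources be finite gaussian mixtures satisfying (2). For small $\tau>0$ we have $S\stackrel d=\sqrt{1-\tau^2}\,S'+\tau Y$, where $Y$ is standard gaussian and independent of $S'$, and $S'$ again satisfies (2). Thus $AS+E\stackrel d=\sqrt{1-\tau^2}\,AS'+(\tau AY+E)$.

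The last example, with $A=I$, shows that Theorem 2.2 of Eloyan and Ghosh (2011) needs a further hypothesis when the noise covariance is unknown. One possibility is to exclude gaussian components from the sources; see Forré (2026). Our theorem needs no such exclusion.

## 3 A Semiparametric Polynomial ICA Model

The source densities used by Eloyan and Ghosh (2011) are

$$f_j(s)=\sum_{k=1}^{K_j}\theta_{jk}\,\frac1{\sigma_j}\,\phi\Big(\frac{s-z_{jk}}{\sigma_j}\Big), \tag{3}$$

where $\phi$ is the standard gaussian density, the knots $z_{jk}$ are distinct, and $\sigma_j>0$. Requiring total mass one, mean zero and variance one confines the weights to an affine space.

**Corollary 3.1.** *Let $n,m,d\ge2$, and fix knots and bandwidths with $K_j>dR_0$ for every $j$. The sources (3) are generic for all nonnegative weights outside a proper algebraic subset of that affine space. For these weights Theorem 2.2 applies to every nondegenerate $g$ and every $\Sigma$, and it identifies the densities.*

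*Proof.* The $N$th moment of $N(z,\sigma_j^2)$ is a monic polynomial of degree $N$ in $z$. By the Vandermonde determinant, the linear map from weights to moments of orders $0,\dots,dR_0$ is onto. So the preimage of $Z$ is a proper algebraic subset. Finite gaussian mixtures are determined by their moments. □

The proof of Theorem 2.2 does not use positivity. A *formal model* is a triple $(g,\Sigma,\mu)$ in which $g$ has complex coefficients, $\Sigma$ is complex symmetric, and each $\mu_j$ is a linear functional on $\mathbb C[s]$ with $\mu_j(1)=1$. We put $\mu_{jN}=\mu_j(s^N)$. For a polynomial $a$, the moment

$$M(a)=\mathbb E\,a\{g(S)+E\}$$

is a polynomial in the parameters, so it is defined for formal models too. Two formal models are *equivalent* if they differ by a permutation of the sources and an invertible affine change of each source, compensated in $g$.

Let $\mu_{\le N}$ denote the source moments of orders $1,\dots,N$. We say that $\mu$ is *almost free* if

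$$\sup_N\ \{mN-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\mu_{\le N})\}<\infty .$$

This holds almost surely for randomly chosen source distributions if $\mu_{\le N}$ has a joint density for each $N$. We use it through the following consequence.

> **(F)** For every finitely generated field $F\subset\mathbb C$ and all large $N_0$, the moments of order above $N_0$ are algebraically independent over $F(\mu_{\le N_0})$.

Indeed, $mN-\operatorname{trdeg}_FF(\mu_{\le N})$ is nondecreasing and bounded, so it is eventually constant.

**Theorem 3.2.** *Let $n,m,d\ge2$. Let $(g,\Sigma,\mu)$ be a formal model of size $(m,d)$ with $g$ nondegenerate and $\mu$ almost free. Every formal model of size $\preceq(m,d)$ with the same functional $M$ has size $(m,d)$ and is equivalent to $(g,\Sigma,\mu)$.*

This is the core of the paper and is proved in Appendix A. A much simpler use of (F) gives a Darmois–Skitovich theorem for polynomials, with no rank conditions.

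**Proposition 3.3.** *Let the real sources $S$ have almost free moments, and let $P$ and $Q$ be real polynomials. If $P(S)$ and $Q(S)$ are independent, then no variable occurs in both $P$ and $Q$.*

*Proof.* Suppose $s_j$ occurs in both, with degrees $e,e'\ge1$ and leading coefficients $P_1,Q_1$. Almost free sources have infinite supports, so $\mathbb E(P_1Q_1)^{2r}>0$. The identity $\mathbb E(PQ)^{2r}=\mathbb EP^{2r}\,\mathbb EQ^{2r}$ then expresses $\mu_{j,2r(e+e')}$ rationally in the other moments and the coefficients of $P$ and $Q$. For large $r$ this contradicts (F). □

## 4 A Method to Estimate $m$, $g$ and the Densities

Let $X_1,\dots,X_T$ be a random sample from (1). Fix an upper bound $\Lambda$ on $md$, and take $R\ge R_0(n,m,d)$ for all $m,d\ge2$ with $md\le\Lambda$. For each size, let the real vector $\eta$ collect the coefficients of $g$, the distinct entries of $\Sigma$, and the moments $\mu_{jN}$ for $3\le N\le dR$. Let $\Psi(\eta)$ be the resulting vector of moments of $X$ up to order $R$. The estimator is a form of the generalized method of moments (Hansen, 1982).

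1. Compute the vector $\widehat\Psi_T$ of sample moments up to order $R$.
2. For each size with $md\le\Lambda$, minimize $\|\widehat\Psi_T-\Psi(\eta)\|$ subject to $\|\eta\|\le\log T$ and $0\le\mu_{13}\le\dots\le\mu_{m3}$.
3. Let $(\widehat m,\widehat d)$ be the first size, in the order $\preceq$, whose minimum is at most $T^{-1/3}$. Take the last size if there is none.
4. Let $\widehat\eta$ be a measurable minimizer for that size.

**Theorem 4.1.** *Let $n,m,d\ge2$ and $md\le\Lambda$. There is a nonzero polynomial in the coefficients of $g$ and the source moments of orders $3,\dots,dR_0$ with the following property. If it does not vanish at the true parameter $\eta_0$, and (2) holds, then for every $\Sigma$:*

*(a) Almost surely, $(\widehat m,\widehat d)=(m,d)$ for all large $T$, and $\widehat\eta\to\eta_0$.*

*(b) The Jacobian $J$ of $\Psi$ at $\eta_0$ has full column rank, and*
$$\sqrt T(\widehat\eta-\eta_0)\ \xrightarrow{d}\ N\{0,(J^\top J)^{-1}J^\top VJ(J^\top J)^{-1}\},$$
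*where $V$ is the covariance matrix of the monomials in $X$ of degree at most $R$.*

*(c) If $f_j$ has the form (3), with known knots and bandwidth and $K_j\le dR+1$, then matching the weights to the estimated moments of orders $0,\dots,K_j-1$ gives $\int|\widehat f_j-f_j|=O_p(T^{-1/2})$.*

See Appendix C for the proof. As in Corollary 3.1, if every $K_j$ exceeds $dR_0$, the polynomial is nonzero for almost all maps and weights.

## 5 Conclusion and Discussions

For nondegenerate polynomial mixing of generic sources, the source separation problem has a unique solution, even with two sensors and unknown gaussian noise. The number of sources can be estimated together with the remaining parameters. The results concern the mixing map and the source distributions. Individual source values cannot in general be recovered when $g$ is not injective.

Several limitations remain. The proof gives neither a numerical bound on $R$ nor equations for $Z$. It therefore does not settle special families, such as symmetric or identically distributed sources, and we do not know whether nongaussianity alone suffices. Conditions (N1) and (N2) exclude multilinear and purely additive maps. Finally, the estimator requires a nonconvex minimization involving high moments, and we make no claim about its computational cost or its behavior in small samples.

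## Appendix A: Proof of Theorem 3.2 in Section 3

Let $(\widetilde g,\widetilde\Sigma,\nu)$ be the second model, and mark its associated objects with tildes. Throughout, $F$ is a finitely generated subfield of $\mathbb C$ containing the coefficients of $g,\Sigma,\widetilde g,\widetilde\Sigma$ and of the auxiliary forms below. We enlarge it finitely many times.

For $a\in\mathbb C[x_1,\dots,x_n]$, let $\Phi a\in\mathbb C[s_1,\dots,s_m]$ be the average of $a(g+E)$ over the noise. Let $\Pi_ja\in\mathbb C[s_j]$ be the further average over all sources except $s_j$. Then $M(a)=\mu_j(\Pi_ja)$.

### Two expansions

Fix $j$ and write $s=s_j$. By (N2), some linear map to $\mathbb C^2$ keeps $c_{j1},\dots,c_{jm}$ pairwise independent. We can therefore choose linear forms $u,v$ with $u(c_j)=1$ and $v(c_j)=0$ such that, for $i\ne j$, the numbers $\alpha_i=u(c_{ji})$ and $\beta_i=v(c_{ji})$ have $\beta_i\ne0$ and distinct ratios $\alpha_i/\beta_i$. Then

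$$u(g+E)=s^d+As^{d-1}+\cdots,\qquad v(g+E)=Bs^{d-1}+\cdots,$$

where $A=\alpha_0+\sum_{i\ne j}\alpha_is_i$ and $B=\beta_0+\sum_{i\ne j}\beta_is_i$. The noise does not occur in $A$ or $B$, since $d\ge2$.

By (N1), there is a product $h$ of $m-1$ linear forms, each equal to 1 at $c_j$, with one vanishing at each $c_i$, $i\ne j$. A linear form vanishing at $c_i$, evaluated at $g+E$, has degree at most $d-1$ in $s_i$.

Let $f$ be a form with $f(c_j)=1$, and let $r\ge0$ and $H>b\ge0$. Let $a=u^rv^bh^Hf$ have degree $\rho$, and put $N=d\rho-b$. Then $a(g+E)$ equals $B^bs^N$ plus lower powers of $s$. Its degree in every other source is at most $d\rho-H<N$. Hence

$$M(a)=\mathbb E(B^b)\,\mu_{jN}+\text{a polynomial over $F$ in moments of order}<N. \tag{4}$$

This identity holds for arbitrary linear functionals in place of the $\mu_i$.

Next, $u(g+E)$ is monic in $s$, so it can be inverted as a series in $1/s$. Thus $\Pi_j$ extends to a linear map from $\mathbb C[x][1/u]$ to the Laurent series $\mathbb C((1/s))$. By the binomial series, for any form $f$ and any integer $\kappa$, the coefficient of $s^{dr+\kappa}$ in $\Pi_j(u^rf)$ is a polynomial in $r\in\mathbb Z$. In particular,

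$$\Pi_j(u^rv^b)=\sum_{l\ge0}\tau_{bl}(r)\,s^{dr+(d-1)b-l},\qquad \tau_{bl}(r)=\frac{\mathbb E(A^lB^b)}{l!}\,r^l+\text{lower powers of }r. \tag{5}$$

Counting total degrees shows that $\tau_{bl}$ involves only the moments $\mu_{iN}$ with $i\ne j$ and $N\le b+l$.

Finally, $\mathbb EB^b$ equals $\sum_{i\ne j}\beta_i^b\mu_{ib}$ plus a polynomial in lower moments. By (F), we can fix $C\ge d$ such that $\mathbb EB^b\ne0$ for all $b\ge C-d$ and all $j$. Put $I=\{C-d,\dots,C-1\}$.

### Step 1: The sizes and the leading directions agree

Let $\widetilde c_i$ be the coefficient of $s_i^{\widetilde d}$ in $\widetilde g$. Let $m_j$ be the number of $i$ for which $\widetilde c_i$ is a nonzero multiple of $c_j$. For every other $i$, choose a linear form that vanishes at $\widetilde c_i$ and equals 1 at $c_j$. Let $f^{(j)}$ be the product of these forms.

By (F), choose $N_0\ge dmC$ and adjoin $\mu_{\le N_0}$ to $F$, so that the higher moments are algebraically independent over $F$. For $N>N_0$, choose $b\in I$ with $d\mid N+b$. Let $a_{jN}=u^rv^bh^Cf$ have degree $(N+b)/d$. This is possible when $f=1$, and for any given $f$ when $N$ is large. By the triangular form of (4), numbers $M(a_{jN})$ with distinct indices $(j,N)$ are algebraically independent over $F$.

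Fix $j$, an integer $w\ge1$, and then a large integer $\rho$. Consider two families:

- the $a_{iN}$ with $f=1$, for all $i$ and $N_0<N\le d\rho-C$;
- the $a_{jN}$ with $f=(f^{(j)})^{\widetilde dw}$, for $d\rho-C<N\le d(\rho+w)-C$.

The first family has degree at most $\rho$, and the second has degree at most $\rho+w$. Evaluated at $\widetilde g+\widetilde E$, they have degree at most $\widetilde d(\rho+w)$ in $m_j$ of the sources, and at most $\widetilde d\rho$ in the others. Since $M=\widetilde M$, comparing transcendence degrees gives

$$m(d\rho-C-N_0)+dw\le\widetilde m\widetilde d\rho+m_j\widetilde dw.$$

Use $\widetilde m\widetilde d\le md$ and let $w\to\infty$. We obtain $m_j\widetilde d\ge d$ for every $j$. As $\sum_jm_j\le\widetilde m$, it follows that $\widetilde m\ge m$ and $\widetilde m\widetilde d\ge md$. So the sizes agree and each $m_j$ equals 1. After permuting and rescaling the second set of sources, we may assume that $\widetilde c_j=c_j$.

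With $f=1$, $\widetilde M(a_{jN})$ involves only $\nu_{\le N+C}$. Induction in (4) gives

$$\mu_{\le N}\subset F(\nu_{\le N+C})\quad\text{for all }N. \tag{6}$$

In particular, $\nu$ is almost free.

### Step 2: An operator relates the conditional moments

Since $\widetilde c_j=c_j$, expansion (5) also holds for the second model, with the same $u$ and $v$. The series $\Pi_j(u^rv^b)$, for $r\in\mathbb Z$ and $b\in I$, have exact degrees $dr+(d-1)b$. These degrees run through every integer once. There is therefore a unique linear operator $L_j$ on $\mathbb C((1/s))$ that does not raise degrees and sends each of these series to $\widetilde\Pi_j(u^rv^b)$.

Write $L_js^N=\sum_{l\ge0}\lambda_{jl}(N)s^{N-l}$. For $b\in I$ and $N=dr+(d-1)b$,

$$\widetilde\tau_{bl}(r)=\sum_{k=0}^l\tau_{bk}(r)\,\lambda_{j,l-k}(N-k). \tag{7}$$

The coefficient $\tau_{b0}=\mathbb EB^b$ is a nonzero constant. By induction on $l$, each $\lambda_{jl}$ is a *quasi-polynomial*, meaning a polynomial on each residue class modulo $d$. Its values lie in the field generated over $F$ by the $\mu_{iN}$ and $\nu_{iN}$ with $i\ne j$ and $N<l+C$. The function $\lambda_{j0}$ has period $d$.

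We claim that

$$\widetilde\Pi_j=L_j\Pi_j\quad\text{on }\mathbb C[x][1/u]. \tag{8}$$

Let $f$ be a form. The coefficient of $s^{dr+\kappa}$ in $(\widetilde\Pi_j-L_j\Pi_j)(u^rf)$ is a polynomial in $r$, and it is zero for large $\kappa$. Suppose these polynomials are not all zero. Take the largest $\kappa$ with a nonzero polynomial, and call that polynomial $\psi$. Put $N=dr+\kappa$.

Eliminating leading terms one at a time gives a finite sum

$$f_r=f-\sum_k\gamma_k(r)\,u^{r_k}v^{b_k},\qquad r_k\in\mathbb Z,\quad b_k\in I,$$

with polynomials $\gamma_k$, such that $\deg\Pi_j(u^rf_r)<N-C$ for all $r$. The operator $\widetilde\Pi_j-L_j\Pi_j$ annihilates each $u^{r+r_k}v^{b_k}$. Therefore

$$\widetilde\Pi_j(u^rf_r)=\psi(r)s^N+\text{lower powers of }s.$$

Let $\delta$ bound the degrees of the homogeneous terms of $f_r$, and fix a positive integer $H>d\delta-\kappa+C$. Define

$$y=h/u^{m-1},\qquad\chi=1-(1-y^H)^H,\qquad a_r=u^rf_r\chi.$$

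For large $r$, $a_r$ is a polynomial of degree at most $r+\delta$ that is divisible by $h^H$. In both models, its degree in each $s_i$, $i\ne j$, is thus at most $d(r+\delta)-H<N-C$. In both models we also have $y=1+O(1/s)$, so $\chi=1+O(s^{-H})$. The factor $\chi$ therefore changes $\Pi_j(u^rf_r)$ and $\widetilde\Pi_j(u^rf_r)$ only in degrees below $N-C$.

Adjoin the coefficients of $f$, $\psi$ and the $\gamma_k$ to $F$. By (6),

$$M(a_r)\in F(\mu_{<N-C})\subset F(\nu_{<N}),\qquad\widetilde M(a_r)\in\psi(r)\nu_{jN}+F(\nu_{<N}).$$

So $\nu_{jN}\in F(\nu_{<N})$ for infinitely many $N$, contradicting (F) for $\nu$. This proves (8). In particular, (7) holds for every $b\ge0$.

### Step 3: $\Pi_j$ maps $\mathbb C[x]$ onto $\mathbb C[s]$

Otherwise, some nonzero linear functional $\xi$ vanishes on the image. Put $\xi_N=\xi(s^N)$. Replacing $\mu_j$ by $\xi$ makes $M$ identically zero. Apply (4) to the $a_{jN}$ with $f=1$. After adjoining $\xi_0,\dots,\xi_{N_0}$ to $F$, induction gives $\xi_N\in F(\mu_{<N})$ for all $N$.

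Let $b$ be the first index with $\xi_b\ne0$, and adjoin $\xi_b$ to $F$. Take $i\ne j$. Apply (4) at the source $i$, with this $b$, $H=b+1$ and $f=1$, and still with $\xi$ in place of $\mu_j$. The coefficient of $\mu_{iN}$ is $v(c_{ij})^b\xi_b\ne0$, where $v$ is now the form chosen for $i$. Hence $\mu_{iN}\in F(\mu_{<N})$ for infinitely many $N$, which contradicts (F).

So $\Pi_j$ is onto. By (8) and $M=\widetilde M$, we conclude that

$$L_j\,\mathbb C[s]\subset\mathbb C[s],\qquad\mu_j=\nu_j\circ L_j. \tag{9}$$

### Step 4: The operators act on the sources separately

Taking $l=0$ in (7) gives $\mathbb E\widetilde B^b=\lambda_{j0}(-b)\,\mathbb EB^b$. With $b=0$ we get $\lambda_{j0}(0)=1$. With $b$ a large multiple of $d$ we then see that $\widetilde B$ is not identically zero. Hence $\mathbb E\widetilde B^b\ne0$ for all large $b$: this is clear if $\widetilde B$ is constant, and follows from (F) otherwise. Consequently $\lambda_{j0}$ has no zeros.

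Let $F_j=F(\nu_{iN}:i\ne j,\ N\ge1)$. We show by induction on $b$ that $\mu_{ib}\in F_j$ for all $i\ne j$. This holds for $b\le N_0$. Since $N_0\ge C+m$, the functions $\lambda_{jl}$ with $l\le m-2$ take values in $F_j$.

For $b>N_0$, apply (7) with indices $(b-l,l)$ for $l=0,\dots,m-2$. By the induction hypothesis, every term except the one containing $\tau_{b-l,l}$ lies in $F_j$. As $\lambda_{j0}$ has no zeros, $\tau_{b-l,l}$ has coefficients in $F_j$. Its coefficient of $r^l$, given in (5), shows that

$$\sum_{i\ne j}(\alpha_i/\beta_i)^l\,\beta_i^b\,\mu_{ib}\in F_j,\qquad l=0,\dots,m-2.$$

This Vandermonde system is invertible, which completes the induction. It follows that every $\lambda_{jl}$ takes values in $F_j$.

By (F), choose $N_1$ and adjoin $\nu_{\le N_1}$ to $F$, so that the remaining $\nu_{jN}$ are independent variables over $F$. Each $\mu_{jN}$ is a rational function of the variables with index $j$ only, while $L_j$ involves none of those variables. So (9) gives, for $N'>N_1$,

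$$\frac{\partial\mu_{jN}}{\partial\nu_{jN'}}=\text{the coefficient of $s^{N'}$ in }L_js^N.$$

For a monomial $a$, differentiate $\widetilde M(a)=M(a)$ once in each of $\nu_{1k_1},\dots,\nu_{mk_m}$, where all $k_i>N_1$. The result is that $\widetilde\Phi a$ and $(L_1\otimes\dots\otimes L_m)\Phi a$ have the same coefficient of $s_1^{k_1}\cdots s_m^{k_m}$. With $\mathcal D=(\partial_1\cdots\partial_m)^{N_1+1}$, this says that

$$\mathcal D\{\widetilde\Phi a-(L_1\otimes\dots\otimes L_m)\Phi a\}=0\quad\text{for all }a\in\mathbb C[x]. \tag{10}$$

### Step 5: The operators are affine substitutions

From here on $s=(s_1,\dots,s_m)$. Let $U$ be the group of $d$th roots of unity. We may replace $\widetilde g$ by $\widetilde g\circ\varphi$, where $\varphi$ translates the coordinates or multiplies them by elements of $U$, and transform $\nu$ accordingly. Then $L_if$ becomes $(L_if)\circ\varphi_i$. This preserves (9), (10), the quasi-polynomial form of $L_i$ on $\mathbb C[s_i]$, and the stated properties of $\lambda_{i0}$.

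We take $a=(t^\top x)^r$ in (10), with $t$ an indeterminate, and compare homogeneous parts in $s$. Put $p=t^\top G$ and $\widetilde p=t^\top\widetilde G$. For $\omega\in U^m$, write $p_\omega(s)=p(\omega_1s_1,\dots,\omega_ms_m)$. Since all $c_{ji}$ are nonzero,

$$p_\omega=p\quad\text{if and only if}\quad\omega_1=\dots=\omega_m. \tag{11}$$

Let $\vartheta_i=s_i\partial_i$, and let $\sigma_{i\zeta}$ denote the substitution $s_i\mapsto\zeta s_i$. A quasi-polynomial can be written as $\lambda_{il}(N)=\sum_{\zeta\in U}\zeta^N\lambda_{il}^\zeta(N)$ with ordinary polynomials $\lambda^\zeta_{il}$. So the part of $L_i$ that lowers degree by $l$ is

$$L_{il}=\sum_{\zeta\in U}s_i^{-l}\lambda^\zeta_{il}(\vartheta_i)\,\sigma_{i\zeta}.$$

**Lemma A.1.** *Let $P_1,\dots,P_K\in\mathbb C[s,t]$ be distinct, with all $\partial_iP_k\ne0$, and let $Q_k\in\mathbb C(s,t)[r]$. If $\mathcal D\sum_kQ_k(r)P_k^r=0$ for all large integers $r$, then every $Q_k$ is zero.*

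*Proof.* We have $\partial_i(QP^r)=(\partial_iQ+rQ\,\partial_iP/P)P^r$. This operation raises the degree in $r$ of a nonzero $Q$ by exactly one. Thus $\mathcal D(Q_kP_k^r)=Q_k^*P_k^r$, with $Q_k^*\ne0$ whenever $Q_k\ne0$. The sequences $r^eP_k^r$ are linearly independent over the field $\mathbb C(s,t)$, as in the theory of linear recurrences. □

**Lemma A.2.** *Let $P=p_\omega$ and $l\ge1$. Let $\ell_1,\dots,\ell_m$ be polynomials in one variable, not all zero. Let $e$ be their largest degree, and let $\pi_i$ be the coefficient of degree $e$ in $\ell_i$. Then $P^{-r}\sum_is_i^{-l}\ell_i(\vartheta_i)P^r$ is a polynomial in $r$ of degree at most $e$. Its coefficient of $r^e$ is $W/P^e$, where*

$$W=\sum_i\pi_is_i^{e-l}(\partial_iP)^e.$$

*If $e<l$, then $W$ is not a polynomial. Moreover $W\ne0$, unless $e=l=1$ and at least three of the $\pi_i$ are nonzero.*

*Proof.* The formula follows by differentiating. If $e<l$ and $\pi_i\ne0$, then $W$ has a pole along $s_i=0$, because $\partial_iP$ is nonzero at $\mathbf e_j$ for $j\ne i$. If $e>l$, then $W(\mathbf e_j)=\pi_j(d\,t^\top c_j)^e$, which is nonzero for some $j$.

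For $e=l$ with $2\le e\le m-2$, use (N3). For $e=l\ge m-1$, evaluate at $\mathbf e_1$ and use (N2). The $e$th powers of $m$ pairwise independent linear forms are linearly independent, since $m-1$ directional derivatives can annihilate all but any chosen one. The case $e=l=1$ with at most two nonzero $\pi_i$ also follows from (N2). □

*The top degree.* Write $\prod_i\lambda_{i0}(k_i)=\sum_{\omega\in U^m}\gamma_\omega\prod_i\omega_i^{k_i}$. Taking the part of degree $dr$ inside the braces in (10) gives

$$\mathcal D\Big(\widetilde p^{\,r}-\sum_\omega\gamma_\omega p_\omega^r\Big)=0.$$

By Lemma A.1, $\widetilde p$ is one of the $p_\omega$. After rescaling by roots of unity we may assume $\widetilde p=p$. Lemma A.1 and (11) now show that the $\gamma_\omega$ sum to 1 on the diagonal subgroup of $U^m$, and to 0 on each of its other cosets. Hence

$$\prod_i\lambda_{i0}(k_i)=1\quad\text{whenever }d\mid k_1+\dots+k_m. \tag{12}$$

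We claim that there is one $\zeta_0\in U$ with $\lambda_{i0}(k)=\zeta_0^k$ for all $i$.

Suppose first that $m\ge3$, and recall that $\lambda_{i0}(0)=1$. Using (12) with two nonzero indices shows that all the $\lambda_{i0}$ equal one function $\lambda$, with $\lambda(k)\lambda(-k)=1$. Using three indices gives $\lambda(k+k')=\lambda(k)\lambda(k')$. This proves the claim.

Now suppose that $m=2$, and put $p_1=t^\top g_{d-1}$. The part of degree $dr-1$ gives

$$\mathcal D\big\{rp^{r-1}t^\top\widetilde g_{d-1}-(L_{10}\otimes L_{20})(rp^{r-1}p_1)-(L_{11}\otimes L_{20}+L_{10}\otimes L_{21})p^r\big\}=0.$$

On forms of degree $dr-1$, (12) shows that $L_{10}\otimes L_{20}$ multiplies $s_1^{k_1}s_2^{k_2}$ by

$$\lambda_{10}(k_1)/\lambda_{10}(k_1+1)=\sum_{\zeta\in U}\epsilon_\zeta\zeta^{k_1},$$

for some constants $\epsilon_\zeta$. On forms of degree $dr$ we have $k_2\equiv-k_1\pmod d$. So the other two operators multiply a monomial by $s_i^{-1}$ times a quasi-polynomial in $k_i$, for $i=1,2$ respectively.

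Fix $\zeta\ne1$ and put $P=p(\zeta s_1,s_2)=p(s_1,\zeta^{-1}s_2)$. By Lemma A.1, for some polynomials $\ell_1,\ell_2$,

$$\epsilon_\zeta\,rP^{r-1}p_1(\zeta s_1,s_2)+\sum_{i=1}^2s_i^{-1}\ell_i(\vartheta_i)P^r=0.$$

By Lemma A.2, the $\ell_i$ have degree at most 1. After division by $P^r$, the coefficient of $r$ shows that $\epsilon_\zeta g_{d-1}$ lies in the span of $\partial_1G$ and $\partial_2G$. So $\epsilon_\zeta=0$ by (N4). The ratio $\lambda_{10}(k)/\lambda_{10}(k+1)$ is therefore constant, and the claim follows from periodicity and (12).

In either case, rescale all coordinates by $\zeta_0^{-1}$. This keeps $\widetilde p=p$ and makes every $L_{i0}$ the identity.

*The lower degrees.* We use induction on $l\ge1$, setting $g_k=\widetilde g_k=0$ for $k<0$. Assume that $L_{ik}=0$ and $\widetilde g_{d-k}=g_{d-k}$ for $1\le k<l$, and that $\widetilde\Sigma=\Sigma$ if $l>2d$. Put

$$\Delta=t^\top(\widetilde g_{d-l}-g_{d-l}),\qquad\Gamma=\begin{cases}t^\top(\widetilde\Sigma-\Sigma)t&\text{if }l=2d,\\0&\text{otherwise.}\end{cases}$$

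We have $\Phi(t^\top x)^r=\sum_k\binom r{2k}(2k-1)!!\,(t^\top\Sigma t)^k(t^\top g)^{r-2k}$. So the part of degree $dr-l$ in (10) gives

$$\mathcal D\Big\{\sum_iL_{il}\,p^r-r\Delta p^{r-1}-\binom r2\Gamma p^{r-2}\Big\}=0. \tag{13}$$

By (11), $\sigma_{i\zeta}p\ne p$ for $\zeta\ne1$. Each such polynomial arises from just one pair $(i,\zeta)$ if $m\ge3$, and from two pairs with different $i$ if $m=2$. Lemmas A.1 and A.2 therefore give $\lambda^\zeta_{il}=0$ for $\zeta\ne1$. For the remaining terms, Lemma A.1 gives

$$p^{-r}\sum_is_i^{-l}\lambda^1_{il}(\vartheta_i)p^r=\frac{r\Delta}p+\binom r2\frac\Gamma{p^2}. \tag{14}$$

Suppose the $\lambda^1_{il}$ are not all zero, and define $e$ and $W$ as in Lemma A.2. Comparing powers of $r$ in (14) gives three cases:

- if $e=0$ or $e\ge3$, then $W=0$;
- if $e=2$, then $W=\Gamma/2$;
- if $e=1$, then $\Gamma=0$ and $W=\Delta$.

In every case $W$ is a polynomial, so $e\ge l$. If $e=2$, then $l<2d$ and $\Gamma=0$. Thus $e\ge2$ forces $W=0$, which contradicts Lemma A.2.

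The only remaining possibility is $e=l=1$. Since $L_i$ preserves polynomials, we then have $L_{i1}=\pi_i\partial_i$. The translation $s_i\mapsto s_i-\pi_i$ of the second model makes $L_{i1}=0$ and leaves the top degree unchanged.

We may therefore assume that $L_{il}=0$ for all $i$. Equation (14) then gives $\Delta=\Gamma=0$, which completes the induction. Hence $\widetilde g=g$, $\widetilde\Sigma=\Sigma$, and each $L_i$ is the identity. By (9), $\nu=\mu$. Every change made to the second model was an equivalence, so the theorem is proved. □

## Appendix B: Proof of Theorem 2.2 in Section 2

We use three standard facts (Marker, 2002).

- A projection of a constructible set defined over $\mathbb Q$ is constructible and defined over $\mathbb Q$ (Chevalley's theorem).
- The dimension of such a set equals that of its Zariski closure. It is the largest transcendence degree over $\mathbb Q$ of any of its complex points.
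- A Boolean combination of polynomial equations holds in an ultraproduct of fields exactly when it holds in almost all factors (Łoś's theorem).

We prove the theorem for formal models with $\mu_{j1}=0$ and $\mu_{j2}=1$. An equivalence between two such models is a signed permutation. In this appendix, put $C=3+(q+m)d$ and $N_0=dmC$.

For $dR\ge N_0$, let $\mathcal B_R\subset\mathbb C^{m(dR-2)}$ be the set of source moments for which there exist a nondegenerate $g$, a matrix $\Sigma$, and a standardized formal competitor of size $\preceq(m,d)$ such that:

- the two models have the same moments $M(a)$ for $\deg a\le R$;
- either their sizes differ, or no signed permutation carries $(g,\Sigma,\mu_{\le N_0})$ to $(\widetilde g,\widetilde\Sigma,\nu_{\le N_0})$.

There are finitely many competing sizes, so $\mathcal B_R$ is constructible over $\mathbb Q$.

Suppose that $\mathcal B_R$ has codimension less than $q$ for every $R$. For each $R$, choose a point of $\mathcal B_R$ with transcendence degree greater than $m(dR-2)-q$, together with two models witnessing its membership. For every $3\le N\le dR$, its moments up to order $N$ have transcendence degree greater than $m(N-2)-q$.

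Take an ultraproduct along a nonprincipal ultrafilter on the values of $R$. For each $N$ there are finitely many subsets of the moments up to order $N$. So one subset of size greater than $m(N-2)-q$ is algebraically independent for almost all $R$, and it remains so in the ultraproduct. We obtain two formal models with equal moments of all orders. The first has a nondegenerate map and almost free source moments, and the second condition above still holds. Their parameters generate a countable field of characteristic zero, which embeds in $\mathbb C$. This contradicts Theorem 3.2. We can therefore fix $R$ such that $\mathcal B_R$ has codimension at least $q$.

Let $\mathcal B'$ be the set of moments for which some nonconstant affine function $B$ of $m-1$ sources has $\mathbb EB^b=0$ for at least $q+m$ integers $b\in[3,C)$. Each of these equations determines one moment of order $b$ from the other moments of order at most $b$ and the $m$ coefficients of $B$. Counting transcendence degrees shows that $\mathcal B'$ has codimension at least $q$. Let $Z$ be the set of real points of the Zariski closure of $\mathcal B_R\cup\mathcal B'$.

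Suppose the source moments lie outside $Z$. By the definition of $\mathcal B_R$, the sizes agree. After a signed permutation, $\widetilde g=g$, $\widetilde\Sigma=\Sigma$ and $\nu_{\le N_0}=\mu_{\le N_0}$. Under (2), the third moments force this signed permutation to be the identity. This proves (a).

For (b), fix $j$ and take $B$ as in Appendix A. The interval $[3,C)$ consists of $q+m$ blocks of $d$ consecutive integers. Since the moments lie outside $\mathcal B'$, we have $\mathbb EB^b\ne0$ throughout one block. For $N>N_0$, choose $b$ in that block with $d\mid N+b$, and apply (4) to both models with $H=C$ and $f=1$. If the source moments agree below order $N$, this gives $\nu_{jN}=\mu_{jN}$. Induction on $N$, for all $j$ at once, completes the proof. □

## Appendix C: Proof of Theorem 4.1 in Section 4

Use Appendix B with $q=1$. Exclude the parameters for which $g$ is degenerate or the source moments lie in $Z$. Identity (4) needs only $v(c_j)=0$, so we may take $v(x)=(c_j)_1x_2-(c_j)_2x_1$. Exclude also the parameters for which $\mathbb EB^b=0$ for some $j$ and some $1\le b<d$. These are proper algebraic conditions, since the constant term of $B$ can be varied freely when $v\ne0$.

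At any remaining parameter, Appendix B shows that no smaller size has the same moments up to order $R_0$. It also determines $(g,\Sigma,\mu_{\le N_0})$ up to a signed permutation. For every $R'\ge R_0$, identity (4) with $0\le b<d$ and $H=d$ then recovers $\mu_{\le dR'}$ from the moments of $X$ up to order $R'$. These statements hold for formal models, and hence for all real values of $\eta$.

In particular, the moment map of order $R_0$ has finite fibers through a dense open set of parameters. By the constant rank theorem, its Jacobian has full column rank somewhere, and hence outside a proper algebraic set. Adding a fixed matrix to $\Sigma$ transforms the moments of $X$ by an invertible affine map, so this rank does not depend on $\Sigma$. Exclude that algebraic set as well. Differentiating (4) shows that the Jacobian of order $R$ then has full column rank too. All excluded parameters lie in the zero set of one nonzero polynomial in $g$ and $\mu_{\le dR_0}$.

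Fix $\epsilon>0$. Let $\psi(L)$ be the minimum of $\|\Psi(\eta)-\Psi(\eta_0)\|$ over parameters with $\|\eta\|\le L$ and $0\le\mu_{13}\le\mu_{23}\le\cdots$ that either have a smaller size than the truth, or have the true size and satisfy $\|\eta-\eta_0\|\ge\epsilon$. By compactness, uniqueness and (2), $\psi(L)>0$.

The function $\psi$ is semialgebraic. A semialgebraic function of one variable grows at most polynomially (Bochnak et al., 1998, Section 2.6). Applying this to $1/\psi$ gives $\psi(L)\ge L^{-\kappa}$ for some $\kappa$ and all large $L$. Hence $T^{1/3}\psi(\log T)\to\infty$.

By the law of the iterated logarithm, $\|\widehat\Psi_T-\Psi(\eta_0)\|=o(T^{-1/3})$ almost surely. So for all large $T$ every smaller size is rejected, the true size is accepted, and $\|\widehat\eta-\eta_0\|<\epsilon$. This proves (a).

By (2), $\widehat\eta$ is eventually interior to the constraint set. It therefore satisfies $D\Psi(\widehat\eta)^\top\{\widehat\Psi_T-\Psi(\widehat\eta)\}=0$. Since $J$ has full column rank, a Taylor expansion gives

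$$\widehat\eta-\eta_0=\{(J^\top J)^{-1}J^\top+o_p(1)\}\{\widehat\Psi_T-\Psi(\eta_0)\}.$$

The central limit theorem yields (b).

Finally, the weights in (3) are a fixed linear function of the source moments of orders $0,\dots,K_j-1$. Since $\int|\widehat f_j-f_j|\le\sum_k|\widehat\theta_{jk}-\theta_{jk}|$, part (c) follows from (b). □
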